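# Exact consensus at uniformly bounded cost on lattices with a nonlinearity of odd order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion model of Ruiz-Balet and Zuazua on a cubic lattice of side $N$ in dimension $d\ge2$, with Dirichlet conditions and controls in an arbitrary nonempty open region. The linearized system need not be null controllable, and Carleman estimates leave an exponentially small remainder. We show that the nonlinearity removes this remainder when it is smooth, globally Lipschitz, and its first nonlinear Taylor term has odd degree. For large $N$, all data of size at most $e^{cN^2}$ reach consensus exactly in time $N^2T$, at a cost bounded by a constant times their size, plus $e^{-cN^2}$. If the boundary of the region has measure zero, the minimal cost converges to that of the semilinear heat equation.

## 1 Introduction

We ask whether a large population can be brought to exact agreement by acting on a small part of it. Each agent holds an opinion, a real number, which changes under the influence of its neighbours and through a nonlinear self-evolution. The model is that of Ruiz-Balet and Zuazua [17], posed on a lattice instead of a chain.

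Let $d\ge2$ and $\Omega=(0,1)^d$. The $n=(N-1)^d$ agents occupy $\Lambda=\{1,\dots,N-1\}^d$ and interact through
$$(Ay)_x=\sum_{|x'-x|=1}(y_{x'}-y_x),\qquad y_{x'}=0\ \text{ for }x'\notin\Lambda .$$
Given a nonempty open set $\omega\subset\Omega$, let $B$ be multiplication by the indicator of $\{x:\ x/N\in\omega\}$. The control system is
$$y_t=Ay+\frac{G(y)}{N^2}+Bv,\quad 0<t<N^2T,\qquad y(0)=y^0,\tag{1}$$
where $G$ acts componentwise and $G(0)=0$. The target is the consensus $y=0$.

We write $|y|$ for the Euclidean norm and $|y|_2=N^{-d/2}|y|$. With $t=N^2\tau$ and $u(\tau)=N^2v(N^2\tau)$, system (1) is the finite-difference scheme for
$$y_\tau=\Delta y+G(y)+\mathbf 1_\omega u\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0.\tag{2}$$
The cost is accordingly measured by
$$\mathcal C(v)=N\Big(\int|v(t)|_2^2\,dt\Big)^{1/2}=\Big(\int|u(\tau)|_2^2\,d\tau\Big)^{1/2}.$$

Using the Carleman estimates of Boyer and Le Rousseau [6], it is shown in [17] that the chain can be steered to within $e^{-CN}$ of consensus at bounded cost. It is noted there that the same holds on lattices, and the removal of the remainder is posed as an open problem.

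On a lattice there is a well-known reason to expect a negative answer. By an example of Kavian (see [19]), $A$ has eigenvectors supported on the diagonal $x_1=x_2$. If $\omega$ misses this diagonal, the Kalman condition fails and the linear system is not null controllable, at any cost or in any time. We prove that this obstruction disappears under the following assumption:
$$\begin{gathered}G\in C^\infty(\mathbb R)\text{ is globally Lipschitz},\\ G(s)=as+bs^q+O(|s|^{q+1})\ \text{ as }s\to0,\qquad b\ne0,\quad q\ge3\text{ odd}.\end{gathered}\tag{3}$$
We put $g(s)=G(s)/s$.

**Theorem 1.** *Let $d\ge2$ and $T>0$, let $\omega\subset\Omega$ be nonempty and open, and assume (3). There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $|y^0|_2\le e^{cN^2}$, some control $v$ in (1) gives*
$$y(N^2T)=0,\qquad \mathcal C(v)\le K|y^0|_2+e^{-cN^2}.$$
*Here $K=\exp\{C(1+1/T+T\|g\|_\infty+\|g\|_\infty^{2/3})\}$, and $C$ depends only on $d$ and $\omega$.*

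We can also identify the limit of the cost. We regard $y\in\mathbb R^\Lambda$ as the step function equal to $y_x$ on the cell $x/N+(-1/N,0]^d$ and to zero elsewhere. Its norm in $L^2(\Omega)$ is $|y|_2$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\partial\omega$ has measure zero and that $y^0_N\to y^0$ in $L^2(\Omega)$.*

1. *Every $u\in L^2((0,T)\times\omega)$ steering (2) from $y^0$ to zero at time $T$ is the strong $L^2$ limit of functions $N^2Bv_N(N^2\cdot)$, where $v_N$ steers (1) from $y_N^0$ exactly to zero.*
2. *The infimum of $\mathcal C(v)$ over the exact null controls of (1) from $y_N^0$ converges to the infimum of $\|u\|_{L^2}$ over the null controls of (2) from $y^0$.*

**Remark 1.**

- Assumption (3) holds for $\tanh s$, for $\sin s$, and for the function $se^{-s^2}$ used in [17]. Oddness of $G$ means that agents treat both sides of the proposal alike. *Among odd, real-analytic, globally Lipschitz functions, the conclusion of Theorem 1 holds for every $\omega$ if and only if $G$ is not linear.* The negative part is Proposition 1(i).
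- No condition is imposed on the position of $\omega$ or on the arithmetic of $N$. The constant $K$ has the same form as in the approximate results [6, 17].
- In general, neither the restriction $|y^0|_2\le e^{cN^2}$ nor the term $e^{-cN^2}$ can be improved, except for the value of $c$. See Proposition 1.

For linear chains, uniform exact controllability is classical [14, 2, 3]. Lü and Wang [16, Section 4] recently obtained it for one-dimensional schemes with time-dependent potentials, in a study of stochastic equations. In higher dimensions it is known for linear systems in special geometries, such as control on a whole side of the square [19]. For arbitrary regions, the known theorems leave a remainder. It has size $e^{-cN^2}$ in the autonomous linear case [5] and $e^{-cN}$ in the semilinear case [6], and a remainder persists in the recent works [4, 13, 15]. We know of no earlier uniform exact result for (1) in a situation where the Kalman condition fails.

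Our proof follows Coron's return method [8]: we construct a small trajectory from zero to zero along which the linearized system is controllable. The usefulness of oddness goes back to Brunovský [7], and a cubic term restores controllability of a parabolic system in [9]. Resonant interactions have been used in control [1] and in inverse problems [12]. Step 1 of Section 4 is a quantitative counterpart of the universal nonsingular controls of [18]. Finishing with an expensive control applied to a very small state is a strategy found in [14].

The difficulty here is the dependence on $N$. Parabolic estimates make the state as small as $e^{-cN^2}$, so the nonlinearity must act on all $n$ directions with a loss of only $e^{o(N^2)}$. We estimate its action in imaginary time, where the lattice carries waves that can be tuned to resonate with any mode of high frequency. Analytic continuation brings the estimate back to real time. The Borsuk–Ulam theorem then closes the trajectory.

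The paper is organized as follows.

- Section 2 recalls the results we use and examines the linear obstruction.
- Section 3 shows that the nonlinearity makes every mode observable.
- Sections 4 and 5 prove Theorems 1 and 2.
- Section 6 lists open problems.

Below, $C$ denotes positive constants independent of $N$, and $N$ is always sufficiently large.

## 2 Preliminaries

### 2.1 The continuous model

The following classical result is needed only for Theorem 2. It rests on observability with bounded potentials, which passes to the cube by odd reflection.

**Theorem 3** ([11, 10]). *Let $G\in C^1$ be globally Lipschitz, and let $(\hat y,\hat u)$ be a trajectory of (2) on $(0,T')$. For each $y^0\in L^2(\Omega)$ there is a control $u$ such that $y(T')=\hat y(T')$ and $\|u-\hat u\|_{L^2}\le C\|y^0-\hat y(0)\|_{L^2}$. The constant depends only on $T'$, $\omega$ and $\|G'\|_\infty$.*

### 2.2 Approximate control of the lattice

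Since $A\le0$, Gronwall's inequality gives
$$\sup_{0\le t\le N^2T}|y(t)|_2\le C\big(|y^0|_2+\mathcal C(v)\big).\tag{4}$$
The next theorem holds in every dimension. The dependence of its constants on the time horizon is also recorded in [17, Section 2.2].

**Theorem 4** ([6, Theorem 5.2]). *There are $C_0,C_1,C_2>0$, depending only on $d$ and $\omega$, with the following property. Let $G(s)=g(s)s$ be Lipschitz, with $g$ bounded and continuous. Let $T'>0$ and $N\ge C_2(1+1/T'+\|g\|_\infty^{2/3})$. Every $y^0$ admits a control on $(0,N^2T')$ with*
$$\mathcal C(v)\le K_{T'}|y^0|_2,\qquad |y(N^2T')|_2\le K_{T'}e^{-C_0N}|y^0|_2,$$
*where $K_{T'}=\exp\{C_1(1+1/T'+T'\|g\|_\infty+\|g\|_\infty^{2/3})\}$.*

Set $\ell=\max(2C_2,8C_1/C_0)$ and take $T'=\ell/N$. For large $N$ the theorem applies and $K_{T'}\le e^{C_0N/4}$. Hence every $y^0$ admits a control on $(0,\ell N)$ with
$$\mathcal C(v)\le e^{C_0N/4}|y^0|_2,\qquad |y(\ell N)|_2\le e^{-C_0N/2}|y^0|_2.\tag{5}$$

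### 2.3 The linear obstruction

Let $\psi$ be the unit vector proportional to
$$(-1)^{x_1}\mathbf 1_{\{x_1=x_2\}}\prod_{i\ge3}\sin(\pi x_i/N).$$
Part (i) below is Kavian's example.

**Proposition 1.** *Suppose that $\omega$ misses the hyperplane on which the first two coordinates agree. Let $y^0\neq0$ be a multiple of $\psi$, and let $N$ be large.*

*(i) If $G$ is linear, (1) has no null control.*

*(ii) If $G$ is bounded and $|y^0|_2\ge e^{5TN^2}$, (1) has no null control.*

*(iii) If (3) holds and $|y^0|_2=e^{-4TN^2}$, every null control satisfies $\mathcal C(v)\ge\frac12e^{-3TN^2}$.*

*Proof.* We have $B\psi=0$ and $A\psi=-\nu\psi$, with $\nu=4+O(N^{-2})$. Therefore
$$\frac d{dt}\langle y,\psi\rangle=-\nu\langle y,\psi\rangle+N^{-2}\langle G(y),\psi\rangle .$$
This proves (i). If $G$ is bounded and $y(N^2T)=0$, integration gives $|y^0|\le CN^{d/2}e^{4TN^2}$, which proves (ii).

Under (3) we have $|G(s)-as|\le C|s|^3$ on $\mathbb R$. Absorbing the linear part of $G$ into $\nu$ and using (4), we find that a null control satisfies $|y^0|_2\le e^{5TN^2}(|y^0|_2+\mathcal C(v))^3$. This proves (iii). ∎

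## 3 The impact of the nonlinearity on observability

From now on we assume (3). Products of vectors are componentwise, and $\langle z,z'\rangle=\sum_xz_xz'_x$ is bilinear, also for complex vectors. For functions of time, $\|\cdot\|$ is the $L^2$ norm built on $|\cdot|$. Put
$$L=A+aN^{-2}I,\qquad f_0(y)=Ly+bN^{-2}y^q .$$
The field $f_0$ is odd and $Df_0$ is symmetric. The operator norm of $L$ is at most $4d+1$, and $|zz'|\le|z||z'|$. Hence all derivatives of $f_0$ are bounded on bounded sets, uniformly in $N$.

We consider the truncated system together with the adjoint of its linearization:
$$y_t=f_0(y)+Bv,\qquad \varphi_t=-Df_0(y)\varphi,\qquad (y,\varphi)(0)=(y^0,\varphi^0).\tag{6}$$
Fix $\alpha>0$ and set
$$\varepsilon=e^{-\alpha N^2},\qquad \kappa=e^{-N^{3/2}},\qquad t_*=N^{-3d-5}.$$
We shall use repeatedly that $\kappa=o(e^{-CN\log N})$ and $\varepsilon=o(\kappa^C)$ for every fixed $C$. The goal of this section is the following statement.

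**Proposition 2.** *For large $N$ there is a family $\mathcal V$ of at most $N^{d+2}$ controls on $(0,t_*)$, each with $\|v\|\le N^C\varepsilon$, having this property. Whenever $|y^0|\le\kappa^2$ and $|\varphi^0|=1$, some $v\in\mathcal V$ gives in (6)*
$$\|B\varphi\|_{L^2(0,t_*)}\ge\gamma:=\kappa^2\varepsilon^{q-1}.$$

### 3.1 Frequencies and test functionals

For $\theta\in\Gamma_N=(\pi/N)\mathbb Z^d$, put
$$e_\theta(x)=\prod_i\sin(\theta_ix_i),\qquad \sigma(\theta)=\sum_i(2-2\cos\theta_i),\qquad\lambda(\theta)=aN^{-2}-\sigma(\theta).$$
Then $Le_\theta=\lambda(\theta)e_\theta$. The vectors indexed by $\Theta_N=\Gamma_N\cap(0,\pi)^d$ form an orthogonal basis, with $|e_\theta|^2=(N/2)^d$. Every other $e_\theta$ is zero or, up to sign, a basis vector.

Given a real unit vector $\varphi^0$, call $\theta\in\Theta_N$ *dominant* if it maximizes $|\langle e_\theta,\varphi^0\rangle|$. By Parseval's identity, this maximum is at least $2^{-d/2}$.

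For $\zeta\in\mathbb C$ and $w,u_1,\dots,u_q\in L^2(0,1;\mathbb C^\Lambda)$, define
$$F_0(\zeta;w)=\int_0^1\langle Bw(s),e^{-\zeta sL}\varphi^0\rangle\,ds,$$
$$F(\zeta;u_1,\dots,u_q)=\int_0^1\langle z_1(r)\cdots z_q(r),e^{-\zeta rL}\varphi^0\rangle\,dr,$$
where
$$z_j(r)=\int_0^re^{\zeta(r-s)L}Bu_j(s)\,ds\quad(j<q),\qquad z_q(r)=\int_r^1e^{\zeta(r-s)L}Bu_q(s)\,ds.$$
We shall see that these are Taylor coefficients of the observation $B\varphi$ with respect to the amplitude of a control of duration $\zeta$. Both are entire in $\zeta$. For arguments of norm at most one, they are bounded by $e^{C|\zeta|}$.

### 3.2 Low frequencies

Put $\sigma_0=C_0/(4\ell)$.

**Lemma 1.** *If $\varphi^0$ has a dominant frequency $\theta$ with $\sigma(\theta)\le\sigma_0$, there is a real $w$ with $\|w\|=1$ and $|F_0(-\ell N;w)|\ge e^{-C_0N}$.*

*Proof.* Apply (5) to the linear function $s\mapsto as$ and the datum $e_\theta$. Put $w(s)=\ell N\,v(\ell N(1-s))$. Duhamel's formula gives
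$$\langle y(\ell N),\varphi^0\rangle=e^{\ell N\lambda(\theta)}\langle e_\theta,\varphi^0\rangle+F_0(-\ell N;w).$$
The left side has modulus at most $N^{d/2}e^{-C_0N/2}$. The first term on the right has modulus at least $C^{-1}e^{-C_0N/4}$. Since $\|w\|\le N^Ce^{C_0N/4}$, it remains to normalize $w$. ∎

### 3.3 Resonant frequencies

Let $S=(S_1,\dots,S_{q-1})$ range over tuples of diagonal $d\times d$ matrices with diagonal entries $\pm1$, and let $\mathrm{Id}$ be the tuple of identities. For frequencies $\xi_1,\dots,\xi_q$, write $\xi^S=\xi_q+\sum_{j<q}S_j\xi_j$. Since $q$ is odd, the product formula for sines reads
$$e_{\xi_1}\cdots e_{\xi_q}=2^{-d(q-1)}\sum_S\pm\, e_{\xi^S}.\tag{7}$$

**Lemma 2.** *Let $\theta_N\in\Theta_N$ converge to $\bar\theta\ne0$ along a sequence $N\to\infty$. There are $\xi_1,\dots,\xi_q\in\Gamma_N$, depending on $N$ and converging to limits $\bar\xi_1,\dots,\bar\xi_q$, such that:*

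*(a) $\sum_j\xi_j=\theta_N$ and $\sum_j\sigma(\xi_j)-\sigma(\theta_N)=o(1/N)$;*

*(b) $m\cdot\nabla\sigma(\bar\xi_j)\ne0$ for every $j$ and every $m\in\mathbb Z^d\setminus\{0\}$;*

*(c) $\sigma(\bar\xi^S)\ne\sigma(\bar\theta)$ for every $S\ne\mathrm{Id}$.*

*Proof.* *The resonance manifold.* Write $\varsigma(s)=2-2\cos s$. For each coordinate $i$, set
$$H_i=\Big\{Y\in\mathbb R^q:\sum_jY_j=\bar\theta_i\Big\},\qquad\Phi_i(Y)=\sum_j\varsigma(Y_j)\quad\text{on }H_i.$$
Tuples $(\bar\xi_j)$ with sum $\bar\theta$ are the points $(Y^1,\dots,Y^d)$ of $H_1\times\dots\times H_d$. In these variables $\sum_j\sigma(\bar\xi_j)=\sum_i\Phi_i(Y^i)$.

The point $(\bar\theta_i,\pi,-\pi,0,\dots,0)$ shows that $\max\Phi_i>\varsigma(\bar\theta_i)$. The point $(\bar\theta_i/3,\bar\theta_i/3,\bar\theta_i/3,0,\dots,0)$ shows that $\min\Phi_i\le\varsigma(\bar\theta_i)$. This last inequality is strict if $\bar\theta_i\ne0$, because $\varsigma(s)\ge4\varsigma(s/3)$ on $[0,\pi]$. Hence
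$$\sum_i\min\Phi_i<\sigma(\bar\theta)<\sum_i\max\Phi_i .$$
By Sard's theorem and $d\ge2$, we can write $\sigma(\bar\theta)$ as a sum of attained regular values of the $\Phi_i$. Thus
$$\mathcal M=\Big\{\sum_i\Phi_i(Y^i)=\sigma(\bar\theta),\quad d\Phi_i(Y^i)\ne0\text{ for all }i\Big\}$$
is a nonempty hypersurface.

*Claim.* Let $\Psi=\sum_ih_i(l_i(Y^i))$, where $l_i$ is affine on $H_i$, $h_i$ is analytic on $\mathbb R$, and some summand is nonconstant. Then $\Psi$ is nonconstant on every nonempty open subset of $\mathcal M$.

Suppose that $\Psi$ is constant on such a set $U$, and that the $i$-th summand is nonconstant. Moving only $Y^i$ along a level set of $\Phi_i$ gives $d\Phi_i\wedge d(h_i\circ l_i)=0$ on the projection of $U$ to $H_i$. This projection is open, because $d\Phi_{i'}\neq0$ for another index $i'$. By analyticity, $d\Phi_i\wedge dl_i=0$ on all of $H_i$.

Since $\dim H_i\ge2$, there is a nonzero direction $\beta$ tangent to $H_i$ with $dl_i(\beta)=0$. It follows that $\sum_j\beta_j\sin Y_j=0$ on $H_i$. Take $Y_1,\dots,Y_{q-1}$ as coordinates. Applying $\partial_1\partial_2$ gives $\beta_q=0$, and then all $\beta_j$ vanish. This contradiction proves the claim.

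*Choice of the limits.* The functions $m\cdot\nabla\sigma(\bar\xi_j)$ for $m\neq0$, and $\sigma(\bar\xi^S)$ for $S\neq\mathrm{Id}$, are covered by the claim. So (b) and (c) fail only on a countable union of closed nowhere dense subsets of $\mathcal M$.

Let $V\in\mathbb R^{d(q-1)}\setminus\{0\}$ be the gradient of $\sum_i\Phi_i$ in the coordinates $(\bar\xi_1,\dots,\bar\xi_{q-1})$. If $V$ were parallel to a fixed nonzero integer vector on an open subset of $\mathcal M$, a nonconstant linear function would be locally constant there. The claim excludes this too.

By Baire's theorem, we can choose a point of $\mathcal M$ where (b) and (c) hold and $V$ is parallel to no nonzero integer vector. At this point the group $V\cdot\mathbb Z^{d(q-1)}$ is dense in $\mathbb R$.

*Lattice approximation.* Since $V\ne0$, the implicit function theorem gives real frequencies tending to $\bar\xi_j$, with sum $\theta_N$ and with defect $D=\sum_j\sigma(\xi_j)-\sigma(\theta_N)$ equal to zero. Round the first $q-1$ of them to $\Gamma_N$, and let the sum determine the last. Then $ND$ is bounded.

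Shifting the first $q-1$ frequencies by $\pi k/N$, for a fixed $k\in\mathbb Z^{d(q-1)}$, changes $ND$ by $\pi k\cdot V+o(1)$. By density, a choice among finitely many shifts makes $|ND|$ smaller than any prescribed positive number for all large $N$. A diagonal argument gives (a). ∎

### 3.4 High frequencies

**Lemma 3.** *There is $R_1$ such that the following holds for large $N$. For each $\theta\in\Theta_N$ with $\sigma(\theta)\ge\sigma_0$, there are $R\in(0,R_1]$ and $u_1,\dots,u_q$ of norm at most one such that*
$$|F(\mathrm iRN;u_1,\dots,u_q)|\ge e^{-N}$$
*for every unit vector $\varphi^0$ having $\theta$ as a dominant frequency.*

*Proof.* If the statement failed, there would be $N_k\to\infty$ and frequencies $\theta_{N_k}$ for which no $R\le k$ works. After extraction, these frequencies converge to some $\bar\theta\ne0$. It therefore suffices to find one $R$ that works for all large $N$ along such a sequence. Take $\xi_j$ from Lemma 2, and put $\zeta=\mathrm iRN$.

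Let $|z|_W$ be the $\ell^1$ norm of the coefficients of $z$ in the basis $(e_\theta)_{\theta\in\Theta_N}$, and let $M=|\langle e_{\theta_N},\varphi^0\rangle|$. By (7), by dominance, and because $\zeta$ is imaginary,
$$|\langle z_1\cdots z_q,e^{-\zeta rL}\varphi^0\rangle|\le M\prod_j|z_j|_W\quad\text{for all }z_j\in\mathbb C^\Lambda.\tag{8}$$

Choose $\chi\in C_c^\infty(\omega)$ with integral one, and extend it to be even and $2$-periodic in each variable. Its Fourier coefficients $\chi_m$ are even in each $m_i$, with $\chi_0=1$ and $\chi_*=\sum_m|\chi_m|<\infty$. Consequently
$$\chi(\cdot/N)\,e_\xi=\sum_{m\in\mathbb Z^d}\chi_me_{\xi+\pi m/N}.$$
Fix $0<\delta<1/4$. Let $I_j=(0,\delta)$ for $j<q$, and $I_q=(1-\delta,1)$. Before normalization, we take
$$u_j(s)=\delta^{-1}\mathbf 1_{I_j}(s)\,e^{\zeta s\lambda(\xi_j)}\chi(\cdot/N)\,e_{\xi_j}.$$
Then $Bu_j=u_j$, and $|z_j(r)|_W\le\chi_*$ for all $r$.

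For $\delta\le r\le1-\delta$, the term $m=0$ contributes $e^{\zeta r\lambda(\xi_j)}e_{\xi_j}$ to $z_j(r)$. The term of index $m\ne0$ has a coefficient of modulus
$$|\chi_m|\,\Big|\delta^{-1}\int_{I_j}e^{\mathrm iRNs[\sigma(\xi_j+\pi m/N)-\sigma(\xi_j)]}\,ds\Big|.$$
By (b) and dominated convergence,
$$\limsup_{N\to\infty}\ \sup_{\delta\le r\le1-\delta}|z_j(r)-e^{\zeta r\lambda(\xi_j)}e_{\xi_j}|_W\le\varrho(\delta R),$$
where
$$\varrho(t)=\max_j\sum_{m\ne0}|\chi_m|\min\Big(1,\frac2{\pi t\,|m\cdot\nabla\sigma(\bar\xi_j)|}\Big)\longrightarrow0\quad\text{as }t\to\infty.$$

By (7), the product of the main terms contributes to $F$ the quantity
$$2^{-d(q-1)}\sum_S\pm\langle e_{\xi^S},\varphi^0\rangle\int_\delta^{1-\delta}\exp\Big\{\mathrm iRNr\Big[\sigma(\xi^S)-\sum_j\sigma(\xi_j)+\frac{(q-1)a}{N^2}\Big]\Big\}dr .$$
For $S=\mathrm{Id}$ we have $\xi^S=\theta_N$, and the integral tends to $1-2\delta$ by (a). For the other $S$ it tends to zero by (a) and (c). Estimating the errors with (8), we obtain, uniformly in $\varphi^0$,
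$$\frac{|F|}M\ge2^{-d(q-1)}(1-2\delta)-2\delta\chi_*^q-q\chi_*^{q-1}\varrho(\delta R)-o(1).$$
Choose $\delta$ small and then $R$ large, so that the right side has a positive limit. Since $M\ge2^{-d/2}$ and $\|u_j\|\le CN^{d/2}$, normalizing the $u_j$ leaves $|F|\ge N^{-C}\ge e^{-N}$. ∎

### 3.5 Return to real time

**Lemma 4.** *For each $M\ge1$ there are an integer $M'$ and a constant $C$ with the following property. Let $h$ be entire, with $|h(\zeta)|\le e^{M|\zeta|}$, and suppose that $|h(\zeta_0)|\ge e^{-MN}$ for some $|\zeta_0|\le MN$. Put $J=M'N$ and $\zeta_k=kt_*/J$ for $1\le k\le J$. Then $\max_{1\le k\le J}|h(\zeta_k)|\ge e^{-CN\log N}$.*

*Proof.* Let $P$ be the polynomial of degree less than $J$ interpolating $h$ at these nodes, and let $\rho=4(MN+1)$. Hermite's formula gives
$$|h(\zeta_0)-P(\zeta_0)|=\Big|\frac1{2\pi \mathrm i}\oint_{|\zeta|=\rho}\frac{h(\zeta)}{\zeta-\zeta_0}\prod_{k=1}^J\frac{\zeta_0-\zeta_k}{\zeta-\zeta_k}\,d\zeta\Big|\le\frac43e^{M\rho}3^{-J}.$$
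For $M'$ large, this is at most $\frac12e^{-MN}$. Lagrange's formula gives $|P(\zeta_0)|\le J(\rho J/t_*)^J\max_{k\geq1}|h(\zeta_k)|$, and the lemma follows. ∎

*Proof of Proposition 2.* For each frequency covered by Lemma 3, fix the functions $u_j$ that it provides. Form all functions
$$u=\frac1{q-1}\sum_{j<q}\pm\, u_j',\qquad u_j'\in\{\operatorname{Re}u_j,\operatorname{Im}u_j\}.$$
Together with zero, they make up a set $\mathcal U$ of at most $4^qn$ real functions of norm at most one. This set does not depend on $\varphi^0$.

Let $\varphi^0$ be a unit vector. Apply Lemma 1 or Lemma 3, according to its dominant frequency, and then Lemma 4 with one fixed $M$. In the second case, expand $F$ into real and imaginary parts of its arguments, and use polarization in the first $q-1$ of them, in which it is symmetric. We obtain a node $\zeta\in\{\zeta_1,\dots,\zeta_J\}$, a function $u\in\mathcal U$ and a real $w$ with $\|w\|\le1$ such that
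$$\max\big\{|F_0(\zeta;w)|,\ |F(\zeta;u,\dots,u,w)|\big\}\ge e^{-CN\log N}.\tag{9}$$

Use in (6) the control $v(t)=\mu\zeta^{-1}u(t/\zeta)$ on $(0,\zeta)$, extended by zero to $(0,t_*)$. In the variable $s=t/\zeta\in(0,1)$, the system becomes
$$y_s=\zeta f_0(y)+\mu Bu,\qquad\varphi_s=-\zeta Df_0(y)\varphi .$$
Put
$$\mathcal O(\mu,y^0)=\int_0^1\langle w(s),B\varphi(s)\rangle\,ds.$$
For $|\mu|,|y^0|\le1$, the solution stays in $|y|\le3$, since $\zeta\le t_*$. The variational equations then show that the derivatives of $\mathcal O$ up to order $q$ are bounded independently of $N$.

If $y^0=0$, then $y=\mu z+O(\mu^q)$, with $z(r)=\int_0^re^{\zeta(r-s)L}Bu(s)\,ds$. Hence
$$\varphi(s)=e^{-\zeta sL}\varphi^0-\mu^{q-1}\frac{qb\zeta}{N^2}\int_0^se^{-\zeta(s-r)L}\big[z(r)^{q-1}e^{-\zeta rL}\varphi^0\big]dr+O(\mu^q).$$
By Fubini's theorem and the symmetry of $L$,
$$\mathcal O(0,0)=F_0(\zeta;w),\qquad\partial_\mu^{q-1}\mathcal O(0,0)=-\frac{q!\,b\zeta}{N^2}F(\zeta;u,\dots,u,w).$$
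Since $\zeta\ge N^{-C}$, (9) gives $|\partial_\mu^k\mathcal O(0,0)|\ge\kappa$ for $k=0$ or $k=q-1$. The bounds on the derivatives imply
$$|\partial_\mu^k\mathcal O(\mu,y^0)|\ge\kappa/2\qquad\text{for }0\le\mu\le q\varepsilon,\quad|y^0|\le\kappa^2.$$
The $k$-th finite difference in $\mu$ with step $\varepsilon$ therefore has modulus at least $\kappa\varepsilon^k/2$. So some $j\in\{0,\dots,q-1\}$ satisfies $|\mathcal O(j\varepsilon,y^0)|\ge2^{-q}\kappa\varepsilon^{q-1}$. For this amplitude,
$$\|B\varphi\|_{L^2(0,t_*)}\ge\zeta^{1/2}2^{-q}\kappa\varepsilon^{q-1}\ge\gamma.$$

Let $\mathcal V$ consist of the controls given by all choices of $\zeta$, $u$ and $j$. There are at most $J4^qnq\le N^{d+2}$ of them, and their norms are at most $q\varepsilon\zeta^{-1/2}\le N^C\varepsilon$. ∎

## 4 Proof of the main result

The proof of Theorem 1 has four steps.

1. We concatenate members of $\mathcal V$ into one control that makes every adjoint state observable.
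2. We insert this control in a trajectory of the truncated system going from zero to zero.
3. We perturb that trajectory to steer all very small states of (1) exactly to zero.
4. We reach such small states at bounded cost.

The first three steps take place for $0\le t\le1$. On this interval, if $\|v\|\le2\varepsilon/\kappa$ and $|y^0|\le\kappa^3$, Gronwall's inequality gives for (6)
$$|y(t)|\le C(|y^0|+\varepsilon/\kappa)\le\kappa^2,\qquad C^{-1}|\varphi^0|\le|\varphi(t)|\le C|\varphi^0|.\tag{10}$$
Any concatenation of at most $1/t_*$ members of $\mathcal V$, multiplied by numbers in $[-1,1]$, has norm at most $N^C\varepsilon\le\varepsilon/\kappa$. So (10) applies to it.

*Step 1. One control for all adjoint states.* Let
$$\mathcal X=\{(y^0,\varphi^0):\ |y^0|\le\kappa^3,\ |\varphi^0|=1\}.$$
Choose a $\kappa\gamma$-net in $\mathcal X$ with at most $(5/(\kappa\gamma))^{2n}\le e^{CN^{d+2}}$ points.

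We append members of $\mathcal V$ one at a time, and follow the solutions of (6) issued from all points of the net. Call a point *detected* once $\|B\varphi\|_{L^2(t,t+t_*)}\ge\gamma|\varphi(t)|$ holds on one of the intervals used so far.

By (10), Proposition 2 and linearity in $\varphi$, each undetected point would be detected by some choice of the next control. Hence one choice detects at least a fraction $N^{-d-2}$ of them. Make such a choice at every stage. After $N^{2d+5}$ stages, the number of undetected points is at most
$$\exp(CN^{d+2}-N^{d+3})<1.$$
Call the resulting control $v_*$. Its duration is $N^{2d+5}t_*=N^{-d}$.

For this control, the map $(y^0,\varphi^0)\mapsto B\varphi\in L^2$ is $C$-Lipschitz on $\mathcal X$. Passing from the net to $\mathcal X$ therefore loses only $C\kappa\gamma$, and we get
$$\|B\varphi\|_{L^2(0,N^{-d})}\ge C^{-1}\gamma|\varphi^0|\qquad\text{for all }|y^0|\le\kappa^3\text{ and all }\varphi^0.\tag{11}$$
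System (6) is invariant under $(y,\varphi,v)\mapsto(-y,\varphi,-v)$. Thus (11) also holds for $-v_*$.

*Step 2. A closed trajectory.* Let $E_0(v)$ be the value at $t=1$ of the solution of $y_t=f_0(y)+Bv$ with $y(0)=0$. For $p$ in the boundary of the cube $[-1,1]^{n+1}$, let $v_p$ be the concatenation of
$$p_1v_*,\ \dots,\ p_{n+1}v_*,$$
followed by zero. It fits in $(0,1)$ because $n+1\le N^d$.

The map $p\mapsto E_0(v_p)\in\mathbb R^n$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $p$. Put $\bar v=v_p$, so that
$$E_0(\bar v)=0,\qquad\|\bar v\|\le\varepsilon/\kappa.$$
Some coordinate $p_j$ equals $\pm1$. At the start of the corresponding interval, the state has norm at most $C\varepsilon/\kappa\le\kappa^3$. By (10) and (11), every adjoint solution along this trajectory satisfies
$$\|B\varphi\|_{L^2(0,1)}\ge C^{-1}\gamma|\varphi(1)|\ge\kappa^3\varepsilon^{q-1}|\varphi(1)|.$$
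The adjoint of $DE_0(\bar v)$ is the map $\varphi(1)\mapsto B\varphi$. Hence $DE_0(\bar v)$ has a linear right inverse $\mathcal R$ of norm at most $\kappa^{-3}\varepsilon^{1-q}$.

*Step 3. Exact control of small states.* Let $|y^0|\le\varepsilon^{q+1}$, and let $E(v)$ be the value at $t=1$ of the solution of the full system (1).

If $\|w\|\le\varepsilon$, the trajectory defining $E_0(\bar v+w)$ stays in the ball $|y|\le C\varepsilon/\kappa$. On this ball, $D^2f_0$ is bounded by $C(\varepsilon/\kappa)^{q-2}$. By (3), the vector field of (1) differs there from $f_0$ by at most $C(\varepsilon/\kappa)^{q+1}$. Gronwall's inequality yields
$$|E_0(\bar v+w)-DE_0(\bar v)w|\le C(\varepsilon/\kappa)^{q-2}\|w\|^2,$$
$$|E(\bar v+w)-E_0(\bar v+w)|\le C(\varepsilon/\kappa)^{q+1}.$$
Take $w=\mathcal R\eta$ with $|\eta|\le\varepsilon^{q+2/3}$. Then $\|w\|\le\kappa^{-3}\varepsilon^{5/3}\le\varepsilon$, and
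$$|\eta-E(\bar v+\mathcal R\eta)|\le C\kappa^{-q-4}\big(\varepsilon^{q+4/3}+\varepsilon^{q+1}\big)\le\varepsilon^{q+2/3}.$$
By Brouwer's theorem, $\eta\mapsto\eta-E(\bar v+\mathcal R\eta)$ has a fixed point. The corresponding control $v=\bar v+\mathcal R\eta$ satisfies $E(v)=0$, and
$$\mathcal C(v)=N^{1-d/2}\|v\|\le2\varepsilon/\kappa\le\varepsilon^{1/2}.$$

We have proved that, for each fixed $\alpha>0$ and all large $N$,
$$|y^0|\le e^{-(q+1)\alpha N^2}\ \Longrightarrow\ \text{some }v\text{ gives }y(1)=0\text{ with }\mathcal C(v)\le e^{-\alpha N^2/2}.\tag{12}$$

*Step 4. The total cost.* Apply Theorem 4 with $T'=T/2$. At a cost of at most $K_{T/2}|y^0|_2$, we reach a state with $|y|_2\le K_{T/2}e^{-C_0N}|y^0|_2$.

Next apply (5) successively $\lfloor NT/(4\ell)\rfloor$ times. This takes a time at most $N^2T/4$. The costs are bounded by a geometric series, with sum at most
$$2e^{C_0N/4}K_{T/2}e^{-C_0N}|y^0|_2\le|y^0|_2.$$
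With $c_1=C_0T/(16\ell)$, the resulting state satisfies
$$|y|\le N^{d/2}K_{T/2}e^{-C_0N/2}e^{-2c_1N^2}|y^0|_2\le e^{-2c_1N^2}|y^0|_2 .$$
Set $\alpha=c_1/(q+1)$ and $c=\alpha/2$. If $|y^0|_2\le e^{cN^2}$, then (12) applies to this state and brings it to zero in one further unit of time. We take $v=0$ afterwards.

The total cost is at most $(K_{T/2}+1)|y^0|_2+e^{-cN^2}$. This proves Theorem 1. ∎

## 5 The limit of the cost

We now prove Theorem 2, working in the time variable $\tau$.

*Convergence of the scheme.* We use the following standard fact. If $y_N^0\to y^0$ and the source terms converge weakly in $L^2((0,T)\times\Omega)$, then the lattice solutions converge in $L^2(\Omega)$, at each time, to the solution with the limit source.

Indeed, let $P_N$ be the orthogonal projection onto step functions. For fixed $k$, the normalized eigenvector $e_{\pi k/N}$ of $N^2A$ and its eigenvalue converge to their continuous counterparts. Moreover $N^2\sigma(\pi k/N)\ge4|k|^2$ for $k\in\Lambda$. So the contractions $e^{\tau N^2A}P_N$ converge in operator norm to the compact operator $e^{\tau\Delta}$ for each $\tau>0$. The Duhamel integrals of the sources therefore converge strongly, and Gronwall's inequality handles the Lipschitz nonlinearity.

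*Approximation of a null control.* Let $u$ be a null control of (2), with trajectory $y$. Extend both by zero after time $T$. For $0<h<T/2$, the pair $(y(\cdot+h),u(\cdot+h))$ is a trajectory that vanishes for $\tau\ge T-h$.

By Theorem 3, we can join this trajectory from $y^0$ at time $T/2$, changing its control by at most $C\|y^0-y(h)\|_{L^2}$. This gives controls $u^h$ that steer $y^0$ to zero at time $T-h$ and vanish afterwards. They converge to $u$ in $L^2$ as $h\to0$.

Fix $h$, and use $BP_Nu^h$ on the lattice until time $T-h$. The state at that time tends to zero as $N\to\infty$. Theorem 1, with horizon $h$, steers it exactly to zero at a cost that also tends to zero. The resulting exact null controls converge to $u^h$. A diagonal choice of $h$ proves the first assertion.

*Convergence of the infima.* The first assertion shows that the upper limit of the discrete infima is at most the continuous infimum, which is finite by Theorem 3.

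Conversely, take almost minimizing discrete controls along a subsequence realizing the lower limit, and extract a weak limit. It is supported in $[0,T]\times\overline\omega$, and so it vanishes almost everywhere outside $\omega$. By convergence of the scheme, it is a null control of (2). Weak lower semicontinuity of the norm gives the reverse inequality. ∎

## 6 Conclusions and perspectives

On Dirichlet lattices of dimension $d\ge2$, under assumption (3), the exponential remainder of [6, 17] can be removed for every nonempty open control region. This holds for large $N$ and data of size up to $e^{cN^2}$, and the cost estimate keeps its form up to the term $e^{-cN^2}$. Although the nonlinearity has strength only $N^{-2}$, it controls modes that no control of the linear model can affect.

Several questions remain open.

1. We do not treat nonlinearities whose first nonlinear term has even degree. Oddness of $q$ is used in (7) and in the construction of the closed trajectory.
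2. Section 4 uses the geometry only through Theorem 4 and Proposition 2. An extension to heterogeneous lattices or other networks would need a substitute for the plane waves of Section 3.
3. The threshold $N_0$ comes from a compactness argument, and the final control comes from topological theorems. It would be useful to make both effective.
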